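# Cost-optimal Node Activation for Decentralized Learning: Tight Bounds on the Computation Cost of Smooth Non-convex Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $m$ nodes that minimize the average of their smooth, possibly non-convex objectives. Each node pays its own price for an unbiased stochastic gradient of bounded variance. We determine, up to universal constants, the least worst-case expected computation cost of reaching $\mathbb E\|\nabla F\|^2\le\epsilon$, over all randomized algorithms and with no restriction on the dimension. The result covers every profile of prices, smoothness constants and noise levels, for every $\epsilon$ below a constant times the product of the mean smoothness and the initial gap $\Delta$. At high accuracy it also determines the total cost, communication included. Specifically, with common smoothness $l$, common variance $\sigma^2>0$ and prices $c_1\ge\dots\ge c_m>0$, the minimum total cost on any fixed connected network is**
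$$\Theta\Big(\frac{l\Delta\sigma^2}{\epsilon^2}\cdot\frac1{m^3}\Big(\sum_{i=1}^m i^{1/5}c_i^{2/5}\Big)^{5/2}\Big)$$
**for all sufficiently small $\epsilon$. Methods that activate all nodes equally, including D-PSGD under any mixing matrices, can cost order $m^2$ times more. For ordinary non-convex finite sums, the result shows that the optimal complexity depends on the $2/3$-power mean of the smoothness constants.**

***Index Terms*—Decentralized learning, node activation, cost minimization, variance reduction, lower bounds.**

## I. Introduction

Nodes that train a shared model spend resources on computing gradients and on transmitting vectors. Chiu, Zhang, He, Wang and Swami [1] attached a price to every node and every link, and asked how to minimize the total cost until convergence. They optimized the activation of links in decentralized parallel stochastic gradient descent (D-PSGD) [2]. Every node still computes in every iteration of their design, and they left node activation as an open problem.

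Two questions remain: (i) How often should each node compute, and how much? (ii) What is the least cost that *any* algorithm can achieve? Node activation is decisive for the second question. With noisy gradients, the computation cost grows as $\epsilon^{-2}$, whereas communication cost $O(\epsilon^{-1})$ suffices on a fixed network.

The classical answer to the first question is to give expensive nodes smaller batches. We show that its cost guarantee can be improved by a factor of order $m$. Expensive nodes should also compute less often, and the resulting lags should be corrected so that they do not add up across time scales. We then prove that no algorithm does better by more than a constant factor.

### A. Related Work

**Decentralized learning.** Mixing matrix design [1], [3], [4] minimizes a cost derived from a convergence bound for D-PSGD. Optimality over broad classes of algorithms is known for iteration counts [5] and, up to logarithmic factors, for running time under unequal speeds and bandwidths [6]. These criteria differ from a sum of prices.

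**Cost-aware optimization.** Luo et al. [7] tune federated averaging for time and energy. Mohri et al. [8] price the components of a finite sum, mainly for convex Lipschitz objectives, and optimize the sampling distribution of SGD. Jiang et al. [9] price different ways of selecting clients. Choosing fixed batch sizes by price and variance is classical [10], and node-specific batches are used for unequal variances in [11]. To our knowledge, no tight bound was known for smooth non-convex objectives with arbitrary node prices.

**Oracle complexity.** With identical nodes, $\Theta(l\Delta\sigma^2/\epsilon^2)$ stochastic gradients are needed at high accuracy [12]. For noiseless sums, $O(m+\sqrt m\,l\Delta/\epsilon)$ gradients suffice [13], [14]. Peng, Tang and Jia [15] recently proved this optimal when the components share one smoothness bound. For unequal bounds, importance sampling replaces $l$ by their arithmetic mean [16], [17]. We improve that dependence and give a matching lower bound for every profile.

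**Techniques.** Our algorithm builds on nested and tree-structured variance reduction [18], [19], on evaluating different terms at different rates [20], and on error feedback [21]. Our lower bound builds on chains of hidden directions [12], [22]. The new ingredients are an almost-orthogonality estimate for corrected lags and a hard instance that forces payment at all time scales simultaneously.

### B. Summary of Contributions

1) We give a closed formula for the minimax computation cost under individual smoothness and bounded variance, tight up to universal constants (Theorem III.1).
2) We design an algorithm that attains it with two vector transmissions per spanning-tree link per iteration.
3) We prove the matching lower bound for all randomized algorithms, even with free communication. For noisy gradients and sufficiently small $\epsilon$, this determines the minimum total cost in the node-and-link price model of [1] (Corollary III.2).

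**Roadmap.** Section II formulates the problem and Section III states the result. Sections IV and V present the algorithm and the lower bound. Section VI compares designs and Section VII concludes. **Proofs are in the Appendix.**

## II. Background and Problem Formulation

### A. Notations

Vector norms are Euclidean. For a finite sequence $y=(y_k)$ of vectors, $\|y\|^2:=\sum_k\|y_k\|^2$, and $\partial y$ is the sequence of increments $y_{k+1}-y_k$. The symbols $O,\Omega,\Theta$ and $C$ involve only universal constants, and $C$ may change from line to line.

### B. Decentralized Learning

Nodes $1,\dots,m$ form a connected graph and minimize $F:=\frac1m\sum_iF_i$, starting from $0$, where $F(0)-\inf F\le\Delta$. A *query* at node $i$ returns a stochastic gradient of $F_i$ at a chosen point, using fresh randomness. We assume:

1) $F_i$ has an $l_i$-Lipschitz gradient, with $l_i>0$.
2) The stochastic gradients are unbiased.
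3) Their variance at node $i$ is at most $\sigma_i^2$.

The setting of [1] has $l_i\equiv l$, $\sigma_i\equiv\sigma$, and one further assumption, which we impose only where stated:

4) $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

It is convenient to put
$$f_i:=F_i/m,\qquad L_i:=l_i/m,\qquad s_i:=\sigma_i/m,\qquad L:=\textstyle\sum_iL_i .$$
Then $F=\sum_if_i$ is $L$-smooth.

### C. Cost Model

A query at node $i$ costs $c_i>0$. Sending a vector over a link has a nonnegative price, which may depend on the direction. These are the prices of [1, eq. (7)], except that a node pays only for the gradients it computes. We write MST for the weight of a minimum spanning tree when each link is weighted by the sum of its two prices.

### D. Design Objective

An algorithm knows the parameters above and may be adaptive and randomized. It is *correct* if its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ on every admissible instance, in every dimension. The time-averaged criterion of [1] corresponds to outputting a uniformly random iterate.

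Let $\mathrm{OPT}_{\rm comp}$ be the infimum, over correct algorithms, of the worst-case expected cost of queries. Define $\mathrm{OPT}_{\rm total}$ in the same way, with transmissions also charged.

## III. The Minimum Cost

Put $q_i:=c_is_i^2/L_i^2$ and number the nodes so that $q_1\ge\dots\ge q_m$. With $S_i:=L_1+\dots+L_i$, define
$$A:=\Big(\sum_i(c_iL_i)^{2/3}\Big)^{3/2},\qquad B:=\Big(\sum_iL_iS_i^{1/5}q_i^{2/5}\Big)^{5/2},\tag{1}$$
$$\Psi:=\sum_ic_i+\frac1\epsilon\Big(\sum_i\sqrt{c_i}\,s_i\Big)^2+\frac{A\Delta}{\epsilon}+\frac{B\Delta}{\epsilon^2}.\tag{2}$$

**Theorem III.1.** There is a universal $c_0>0$ such that, under assumptions (1–3) and for $0<\epsilon\le c_0L\Delta$,
$$\mathrm{OPT}_{\rm comp}=\Theta(\Psi),\qquad \mathrm{OPT}_{\rm comp}\le\mathrm{OPT}_{\rm total}=O\Big(\Psi+\mathrm{MST}\cdot\frac{L\Delta}{\epsilon}\Big).$$
If the $l_i$ are equal, the same holds under assumptions (1–4) whenever $\zeta^2\ge Cm\epsilon$.

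The first two terms of (2) pay for one accurate estimate of $\nabla F$. The last two pay for keeping it accurate while the model moves.

**Corollary III.2.** Fix a connected network, its link prices, and node prices $c_1\ge\dots\ge c_m>0$. Assume (1–4) with $l_i\equiv l$, $\sigma_i\equiv\sigma>0$ and $\zeta>0$. For all sufficiently small $\epsilon$,
$$\mathrm{OPT}_{\rm total}=\Theta\Big(c_{\rm eff}\frac{l\Delta\sigma^2}{\epsilon^2}\Big),\qquad c_{\rm eff}:=\frac1{m^3}\Big(\sum_ii^{1/5}c_i^{2/5}\Big)^{5/2}.\tag{3}$$
Every correct algorithm that makes equally many queries at all nodes has worst-case expected cost $\Omega(\bar c\,l\Delta\sigma^2/\epsilon^2)$, where $\bar c:=\frac1m\sum_ic_i$.

**Corollary III.3.** For exact gradients of $l_i$-smooth components and $\epsilon\le c_0L\Delta$, the minimax expected number of gradient evaluations is
$$\Theta\Big(m+\sqrt m\,\Big(\frac1m\sum_il_i^{2/3}\Big)^{3/2}\frac{\Delta}{\epsilon}\Big).$$

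*Remark:* The threshold on $\epsilon$ in Corollary III.2 depends on the fixed parameters, but the constants in (3) do not. If all node and link prices are comparable, it suffices that $\epsilon$ is at most a small constant times $\min\{l\Delta,\sigma^2/m,\zeta^2/m\}$. We do not claim that the MST term is optimal when it dominates $\Psi$.

## IV. Cost-optimal Node Activation

### A. Design of Rates and Periods

Each node receives a sampling rate $p_i$, a tolerated lag $\nu_i$, and a share $v_i$ of the noise budget:
$$p_i:=\frac1L\Big(\frac{AL_i^2}{c_i}\Big)^{1/3},\qquad \nu_i:=L\Big(\frac{q_i}{BS_i^2}\Big)^{1/5},\qquad v_i:=\frac{L_iS_i\nu_i^2}{L^2}.$$
If $q_i=0$, set $\nu_i=v_i=0$. Substitution into (1) gives
$$\sum_i\frac{L_i^2}{p_i^2}=L^2,\qquad\sum_ic_ip_i=\frac AL,\qquad\sum_iv_i\le1,\qquad\sum_{i:q_i>0}\frac{c_is_i^2}{\nu_iv_i}=\frac BL.\tag{4}$$
Bounding each minimum by the term with the larger index also gives
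$$\sum_{i,i'}L_iL_{i'}\min(\nu_i,\nu_{i'})^2\le2\sum_iL_iS_i\nu_i^2\le2L^2.\tag{5}$$

### B. Design of the Lag Correction

Let $K=2^J$. A *$j$-window* is a block $\{w2^j,\dots,(w+1)2^j-1\}$ of $\{0,\dots,K-1\}$. Let $k_j:=2^j\lfloor k/2^j\rfloor$ be the start of the $j$-window containing $k$.

A node that refreshes a sequence $y$ only at the starts of $j$-windows makes the error $e_k:=y_k-y_{k_j}$. Let $\bar e_w$ be the mean of this error over window $w$, with $\bar e_{-1}:=0$. If the node adds the previous window's mean error to its estimate, the remaining error is
$$(\mathcal T_jy)_k:=e_k-\bar e_{w-1}\qquad\text{for $k$ in window $w$}.$$
Corrected errors with different periods add in squares, up to a constant.

**Lemma IV.1.** For any vector sequences $y^{(1)},\dots,y^{(J)}$ of length $K$,
$$\Big\|\sum_{j=1}^J\mathcal T_jy^{(j)}\Big\|^2\le144\sum_{j=1}^J4^j\|\partial y^{(j)}\|^2.$$

### C. Overall Solution

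*1) Algorithm:* Let $K=2^J$ be the least power of two that is at least $100L\Delta/\epsilon$. Put $\eta:=1/(25L)$, $\epsilon':=\epsilon/40$, and
$$j_i:=\min\{J,\lfloor\log_2\max(1,\nu_i)\rfloor\},\qquad \pi_{ij}:=\min\{1,(2^jp_i)^{3/2}\},$$
$$b_{ij}:=1+\Big\lfloor\frac{s_i^2\,2^{(j-j_i)/2}}{\pi_{ij}v_i\epsilon'}\Big\rfloor,\qquad b_i^0:=1+\Big\lfloor\frac{s_i\sum_{i'}\sqrt{c_{i'}}s_{i'}}{\sqrt{c_i}\,\epsilon'}\Big\rfloor,$$
with $b_{ij}:=1$ if $s_i=0$.

The procedure $\mathrm{Probe}(i,j,x,x')$ returns $0$ with probability $1-\pi_{ij}$. Otherwise, node $i$ averages $b_{ij}$ stochastic gradients of $f_i$ at each of $x$ and $x'$, and returns the first average minus the second, divided by $\pi_{ij}$.

> **Algorithm 1: Lag-corrected Node Sampling**
>
> 1. Set $x_0=0$. Each node $i$ sets $G_i$ to the average of $b_i^0$ stochastic gradients of $f_i$ at $0$. Its registers $E_i$ and $D_{ij}$ ($j_i\le j<J$) start at $0$.
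> 2. For $k=0,\dots,K-1$:
>    - If $k>0$, each node $i$ updates every $D_{ij}$ with $2^j\mid k$. It sets $D_{ij}\leftarrow0$ if $2^{j+1}\mid k$, and $D_{ij}\leftarrow\mathrm{Probe}(i,j,x_k,x_{k-2^j})$ otherwise.
>    - If $k>0$, $j_i\ge1$ and $2^{j_i}\mid k$, node $i$ draws $k'$ uniformly from $\{k-2^{j_i},\dots,k-1\}$ and sets $E_i\leftarrow\mathrm{Probe}(i,j_i,x_{k'},x_{k-2^{j_i}})$.
>    - The nodes sum $g_k:=\sum_i(G_i+E_i+\sum_jD_{ij})$ along a minimum spanning tree and send back $x_{k+1}:=x_k-\eta g_k$.
> 3. Output $x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

*2) Analysis:* Let $Q:=\mathbb E\sum_{k<K}\|x_{k+1}-x_k\|^2$.

**Lemma IV.2.** Under assumptions (1–3),
$$\sum_{k<K}\mathbb E\|g_k-\nabla F(x_k)\|^2\le600L^2Q+20K\epsilon'.$$

**Theorem IV.3.** Under assumptions (1–3) and for $\epsilon\le L\Delta$, Algorithm 1 is correct. Its expected computation cost is $O(\Psi)$, and its communication cost is $O(\mathrm{MST}\cdot L\Delta/\epsilon)$.

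## V. Lower Bound

Choose disjoint nonempty groups of nodes $V_\alpha$ and amplitudes $a_\alpha>0$ with $\sum_\alpha a_\alpha^2=1$. Put
$$M_\alpha:=\sum_{i\in V_\alpha}L_i,\qquad\delta_\alpha:=M_\alpha/L,\qquad n_\alpha:=a_\alpha/\delta_\alpha .$$
Thus $\sum_\alpha\delta_\alpha\le1$ and $n_\alpha\ge a_\alpha$.

The hard instance has a chain of $T$ hidden vectors and a scalar *clock* $y$ that follows progress along the chain. Group $\alpha$ presents a new secret vector whenever the clock advances by $n_\alpha$. This change is slow enough to respect the group's smoothness. The next chain vector is revealed only when the current secrets are known for groups carrying half of the weight $\sum_\alpha a_\alpha^2$.

### A. Hard Instance

Fix the following smooth functions:

- $\psi:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Put $\chi(y):=\psi(y^2)$.
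- $\omega:[0,\infty)\to[0,\infty)$ is nonincreasing, has $\omega'\le-1/2$ on $[0,9]$ and vanishes on $[10,\infty)$.
- $\beta\ge0$ is supported on $[-1,1]$ and satisfies $\sum_{t\in\mathbb Z}\beta(y-t)=1$. Put $R(y):=\int_{-\infty}^y\beta\in[0,1]$.
- $Y(0)=0$ and $Y'(y)=1-2\sum_{t\le0}\beta(y-t)$. Thus $Y\ge-1$.
- $\varphi:\mathbb R^d\to\mathbb R^d$ is the radial map $z\mapsto\varrho(\|z\|)z/\|z\|$. Here $\varrho$ is concave, is the identity on $[0,8]$ and is constant on $[10,\infty)$. The Jacobian satisfies $\|\varphi'\|\le1$, and $\varphi,\varphi''$ are bounded independently of $d$.

The variables are $y\in\mathbb R$, blocks $w_\tau\in\mathbb R^d$ for $1\le\tau\le T$, and blocks $z_{\alpha t}\in\mathbb R^d$ for $0\le t\le\lceil T/n_\alpha\rceil$. Each block has a *secret*, $u_\tau$ or $u_{\alpha t}$, drawn independently from $\mathcal N(0,I/d)$. Define the *tests*
$$I_\tau:=\psi(100\|w_\tau-u_\tau\|^2),\quad U_\tau:=\psi(25\|w_\tau-u_\tau\|^2),\quad Z_{\alpha t}:=\psi(25\|z_{\alpha t}/a_\alpha-u_{\alpha t}\|^2),$$
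with $U_0:=1$ and $U_{T+1}:=0$. Define also
$$Z:=\sum_{\alpha,t}a_\alpha^2\,\beta(y/n_\alpha-t)\,Z_{\alpha t},\qquad \Gamma_\tau:=U_\tau+U_{\tau+1}+U_{\tau-1}\,\chi(y-\tau)\,\psi(4-4Z).$$
The unscaled objective is $\mathcal F:=P+\sum_\alpha H_\alpha$, where
$$P:=\frac{\|w\|^2}{80}+\frac{\|z\|^2}2-\sum_\tau\Gamma_\tau\,\omega(\|w_\tau-u_\tau\|^2)+\Lambda\Big(Y(y)-2\sum_\tau I_\tau R(y-\tau)\Big),\tag{6}$$
$$H_\alpha:=-a_\alpha n_\alpha\sum_t\chi(y/n_\alpha-t)\,\langle u_{\alpha t},\varphi(z_{\alpha t}/n_\alpha)\rangle.\tag{7}$$
The universal constant $\Lambda$ is fixed in the proof of Lemma V.2. All nodes share $P$, whereas only $V_\alpha$ holds $H_\alpha$.

Call $(\alpha,t)$ *current* if $|y/n_\alpha-t|<\sqrt2$. Each group has at most three current indices.

### B. Analysis

**Lemma V.1.** For any secrets,
$$\|\nabla H_\alpha\|\le Ca_\alpha\sum_{t\text{ current}}\|u_{\alpha t}\|.$$
If all secrets have norm at most $2$, then $P$ and each $P+H_\alpha/\delta_\alpha$ are $C_1$-smooth for a universal $C_1$, and $\mathcal F(0)-\inf\mathcal F\le CT$.

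**Lemma V.2.** If all secrets have norm at most $2$, then $I_T=1$ at every point where $\|\nabla\mathcal F\|<1/40$.

**Theorem V.3.** Let $\epsilon\le c_0L\Delta$ and
$$\kappa_\alpha:=\max\Big\{\min_{i\in V_\alpha}c_i,\ \frac{M_\alpha^2}{\epsilon a_\alpha^2}\min_{i\in V_\alpha}q_i\Big\}.$$
Under assumptions (1–3),
$$\mathrm{OPT}_{\rm comp}=\Omega\Big(\min_\alpha\frac{\kappa_\alpha}{a_\alpha^2}+\frac\Delta\epsilon\min_\alpha\frac{\kappa_\alpha M_\alpha}{a_\alpha^3}\Big).\tag{8}$$
If the $l_i$ are equal, the instances used also satisfy assumption (4) with $\zeta^2=Cm\epsilon$.

Four choices of groups and amplitudes in (8) produce the four terms of (2).

## VI. Performance Comparison

The table gives the order of the coefficient of $l\Delta\sigma^2/\epsilon^2$ in the setting of Corollary III.2. "Equal activation" is the lower bound $\bar c$, which applies to D-PSGD with a common batch size and any mixing matrices. "Fixed batches" is the guarantee $(\frac1m\sum_i\sqrt{c_i})^2$ for gradient descent with optimally allocated batches [10].

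| Node prices | Equal activation | Fixed batches | Optimum |
|---|---|---|---|
| All equal to $1$ | $1$ | $1$ | $1$ |
| A fraction $f$ at $f^{-3}$, the rest at $1$ | $f^{-2}$ | $f^{-1}$ | $1$ |
| One at $m^3$, the rest at $1$ | $m^2$ | $m$ | $1$ |
| $c_i=(m/i)^3$ | $m^2$ | $m$ | $\log^{5/2}m$ |

Thus a fraction $f$ of the nodes can be $f^{-3}$ times more expensive than the rest without changing the order of the minimum cost. In the last row every scale of prices contributes, and the exponent $5/2$ is exact.

## VII. Conclusion

We determined the minimax computation cost of smooth non-convex learning with priced, bounded-variance gradients, up to universal constants. For noisy gradients at high accuracy, this is also the minimum total cost on every fixed connected network. The lower bound uses high-dimensional instances, and the result does not determine the total cost when link prices dominate.

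## Appendix

*Proof of Lemma IV.1.* Cauchy–Schwarz within each window gives, for every $j$,
$$\|(y_k-y_{k_j})_k\|\le2^j\|\partial y\|.\tag{9}$$
Let $\mathcal P_h$ replace a sequence by its averages over $h$-windows. The Haar projections $\mathcal Q_h:=\mathcal P_h-\mathcal P_{h+1}$ for $0\le h<J$, together with $\mathcal Q_J:=\mathcal P_J$, are mutually orthogonal and sum to the identity.

*Case $h<j$.* The projection $\mathcal Q_h$ annihilates sequences that are constant on $(h+1)$-windows. Hence $\mathcal Q_h\mathcal T_jy=\mathcal Q_h\big((y_k-y_{k_{h+1}})_k\big)$, whose norm is at most $2^{h+1}\|\partial y\|$ by (9).

*Case $h\ge j$.* The sum of $\mathcal T_jy$ over an $h$-window telescopes to $2^j(\bar e_w-\bar e_{w'})$. Here $w$ is the last $j$-window inside it and $w'$ is the last one before it. Therefore
$$\|\mathcal Q_h\mathcal T_jy\|^2\le\|\mathcal P_h\mathcal T_jy\|^2\le4\cdot2^{2j-h}\sum_w\|\bar e_w\|^2\le4\cdot2^{j-h}\|e\|^2.$$

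By (9), both cases give $\|\mathcal Q_h\mathcal T_jy\|\le2\cdot2^{-|h-j|/2}\,2^j\|\partial y\|$. Sum over $j$ and take the $\ell_2$ norm over $h$. Young's convolution inequality and $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$ finish the proof. □

*Proof of Lemma IV.2.* Let $\bar g_k$ be obtained from $g_k$ by replacing each $G_i$ and each register by its conditional mean just before it was drawn. For $E_i$, this mean includes averaging over $k'$.

*Lag error.* The means of $G_i$ and the $D_{ij}$ telescope to $\nabla f_i(x_{k_{j_i}})$. The mean of $E_i$ is the mean lag error in the previous window. Thus
$$\nabla F(x_k)-\bar g_k=\sum_{j\ge1}(\mathcal T_jy^{(j)})_k,\qquad y_k^{(j)}:=\sum_{i:j_i=j}\nabla f_i(x_k).$$
If $j_i\ge1$, then $2^{j_i}\le\nu_i$. Applying Lemma IV.1 to each sample path and using (5),
$$\sum_k\mathbb E\|\nabla F(x_k)-\bar g_k\|^2\le144\,Q\sum_{j\ge1}4^j\Big(\sum_{i:j_i=j}L_i\Big)^2\le288L^2Q.\tag{10}$$

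*Random error.* Order the draws chronologically. Then $g_k-\bar g_k$ is a sum of a fixed set of martingale differences, so their variances add.

Let $\mathsf d$ be the exact gradient difference in a probe. The conditional variance of $D_{ij}$ is at most
$$(\pi_{ij}^{-1}-1)\|\mathsf d\|^2+\frac{2s_i^2}{\pi_{ij}b_{ij}}.$$
The same bound holds for $E_i$ with $j=j_i$ and with first term $\pi_{ij}^{-1}\mathbb E_{k'}\|\mathsf d\|^2$.

For a probe at level $j$, $\|\mathsf d\|^2$ is at most $2^jL_i^2$ times the sum of squared steps in the preceding $j$-window. Each probe is used for $2^j$ iterations, and successive probes of one register involve disjoint windows. Moreover,
$$\sum_{i,j}4^jL_i^2(\pi_{ij}^{-1}-1)\le\sum_i\frac{L_i^2}{p_i^2}\sum_{j:2^jp_i<1}(2^jp_i)^{1/2}\le4L^2,$$
and $\sum_{i:j_i\ge1}4^{j_i}L_i^2\le L^2\sum_iv_i\le L^2$. Summed over all iterations, the first terms therefore contribute at most $4L^2Q$ for the $D_{ij}$ and $5L^2Q$ for the $E_i$.

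Each second term is at most $2v_i\epsilon'2^{-(j-j_i)/2}$. These terms total at most $9\epsilon'$ per iteration, and the $G_i$ add $\sum_is_i^2/b_i^0\le\epsilon'$. Hence
$$\sum_k\mathbb E\|g_k-\bar g_k\|^2\le9L^2Q+10K\epsilon'.$$
Combine this with (10) using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. □

*Proof of Theorem IV.3.* Smoothness gives
$$F(x_{k+1})\le F(x_k)-\frac\eta2\|\nabla F(x_k)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{k+1}-x_k\|^2+\frac\eta2\|g_k-\nabla F(x_k)\|^2.$$
Sum over $k$, take expectations and apply Lemma IV.2. The terms in $Q$ cancel, because $\frac1{2\eta}-\frac L2=12L=300\eta L^2$. This leaves
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le\frac{50L\Delta}K+20\epsilon'\le\epsilon.$$

Initialization costs at most $\sum_ic_i+(\sum_i\sqrt{c_i}s_i)^2/\epsilon'$. A node with $j_i=J$ makes no further query. Any other node has $2^{j_i}\ge\nu_i/2$ and makes at most $2K/2^j$ probes at level $j$, each of expected cost $2c_i\pi_{ij}b_{ij}$. Since $\sum_j2^{-j}\pi_{ij}\le6p_i$, the expected cost of its probes is at most
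$$CK\Big(c_ip_i+\frac{c_is_i^2}{\nu_iv_i\epsilon}\Big),$$
where the second term is omitted if $s_i=0$. By (4) and $K\le200L\Delta/\epsilon$, the total is $O(\Psi)$. Each iteration has communication cost MST. □

*Proof of Lemma V.1.* Differentiating (7) gives the gradient bound. For secrets of norm at most $2$, it also gives $\|\nabla^2H_\alpha\|\le Ca_\alpha/n_\alpha=C\delta_\alpha$.

Consider derivatives along a unit direction $(\dot y,\dot w,\dot z)$. The first and second derivatives of $Z$ are bounded in absolute value by
$$C\sum_{(\alpha,t)\text{ current}}a_\alpha(\delta_\alpha+\|\dot z_{\alpha t}\|)\qquad\text{and}\qquad C\sum_{(\alpha,t)\text{ current}}(\delta_\alpha+\|\dot z_{\alpha t}\|)^2,$$
respectively. Both are at most $C$, by Cauchy–Schwarz and $\sum a_\alpha^2=1\ge\sum\delta_\alpha$.

The functions $I_\tau$, $U_\tau$ and $\omega(\|w_\tau-u_\tau\|^2)$ are bounded. Their first derivatives are $O(\|\dot w_\tau\|)$ and their second derivatives are $O(\|\dot w_\tau\|^2)$. At any point, only $O(1)$ indices $\tau$ have a nonzero value or derivative of $\chi(y-\tau)$ or $R'(y-\tau)$. Each of these contributes $O(1)$ to the second derivative of (6). Every other index contributes $O(\|\dot w_\tau\|^2+\|\dot w_{\tau+1}\|^2)$. This proves smoothness.

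Finally, $\mathcal F(0)\le0$, and the terms of (6) indexed by $\tau$ are bounded by $C$ each. Since $\|\varphi(z)\|\le\|z\|$, a current block contributes at least $\frac12\|z_{\alpha t}\|^2-2a_\alpha\|z_{\alpha t}\|\ge-2a_\alpha^2$. Thus $\frac12\|z\|^2+\sum_\alpha H_\alpha\ge-6$, and $\inf\mathcal F\ge-CT$. □

*Proof of Lemma V.2.* Fix a point with $\|\nabla\mathcal F\|<1/40$.

*The chain.* Apart from its quadratic term, $\mathcal F$ depends on $w_\tau$ only through $r^2:=\|w_\tau-u_\tau\|^2$, and is nondecreasing in $r^2$. Hence
$$\nabla_{w_\tau}\mathcal F=\Big(\frac1{40}+\theta\Big)(w_\tau-u_\tau)+\frac{u_\tau}{40},$$
where $\theta\ge0$, and $\theta\ge\Gamma_\tau$ if $r\le3$. The norm of this vector is at least $1/40$ if $r>3$. It is at least $1/20$ if $\Gamma_\tau\ge1$ and $0.1<r\le3$. Therefore
$$\Gamma_\tau\ge1\ \Longrightarrow\ I_\tau=1.\tag{11}$$
If $I_\tau>0$, then $U_\tau=1$, so $\Gamma_\tau\ge1$, and also $\Gamma_{\tau-1}\ge1$ if $\tau>1$. By (11), there is $\tau^*\in\{0,\dots,T\}$ such that $I_\tau=1$ for $\tau\le\tau^*$ and $I_\tau=0$ otherwise. Suppose that $\tau^*<T$.

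*The clock.* The function $\mathcal F$ is nonincreasing in each $Z_{\alpha t}$. Dropping the indices $\alpha,t$ from $z,u,a,n$, we obtain for some $\theta'\ge0$
$$\nabla_z\mathcal F=(1+\theta')(z-au)+a\big(u-\chi(y/n-t)\,\varphi'(z/n)^\top u\big).\tag{12}$$
The last term has norm at most $4a$, so $\|z_{\alpha t}\|\le7$ for every block. Consequently,
$$\Big|\partial_y\sum_\alpha H_\alpha\Big|\le C\sum_{(\alpha,t)\text{ current}}\delta_\alpha\|z_{\alpha t}\|\le C.$$
By the bound on the derivative of $Z$, the $y$-derivative of the sum involving $\Gamma_\tau$ in (6) is also at most $C$ in absolute value. Neither constant depends on $\Lambda$. Fix $\Lambda$ to exceed their sum by $1$.

The remaining part of $\partial_y\mathcal F$ is $\Lambda\big(1-2\sum_{t\le\tau^*}\beta(y-t)\big)$. It equals $-\Lambda$ for $y\le\tau^*$ and $\Lambda$ for $y\ge\tau^*+1$. Hence $\tau^*<y<\tau^*+1$.

*The groups.* Suppose $\beta(y/n_\alpha-t)>0$ and $Z_{\alpha t}<1$. In (12), we then have $\chi=1$ and $\|z-au\|>a/5$. If $\|z\|\le8n$, the last term of (12) vanishes. Otherwise $\|z-au\|\ge6a$, because $n\ge a$. In both cases $\|\nabla_z\mathcal F\|\ge a/5$.

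Since $y\in[0,T]$, we have $\sum_t\beta(y/n_\alpha-t)=1$ for each $\alpha$. It follows that $\|\nabla\mathcal F\|^2\ge(1-Z)/25$, so $Z>3/4$. Thus $\Gamma_{\tau^*+1}\ge1$, which contradicts (11). □

*Proof of Theorem V.3.* We allow the algorithm to see all answers centrally.

*Scaling and noise.* Put $\gamma:=80\sqrt\epsilon$ and, for $i\in V_\alpha$,
$$f_i(x):=\frac{L_i}L\cdot\frac{C_1\gamma^2}L\,\Big(P+\frac{H_\alpha}{\delta_\alpha}\Big)\Big(\frac{Lx}{C_1\gamma}\Big).$$
For a node in no group, omit $H_\alpha$ and return exact gradients. Then $\nabla F=\gamma\nabla\mathcal F$ at corresponding points.

Suppose all secrets have norm at most $2$. By Lemma V.1, $f_i$ is $L_i$-smooth. We can choose an integer $T=\Theta(L\Delta/\epsilon)$ for which the initial gap is at most $\Delta$, and $T\ge1$ if $c_0$ is small enough.

A query at $i\in V_\alpha$ returns $\nabla f_i$ with each $u_{\alpha t}$ in $H_\alpha$, but not in $P$, replaced by $u_{\alpha t}+\xi_t$. The $\xi_t\sim\mathcal N(0,\varsigma_i^2I/d)$ are fresh and independent. This is unbiased, since $H_\alpha$ is linear in the secrets. By Lemma V.1, its variance is at most $C_2\epsilon\,(L_ia_\alpha\varsigma_i/M_\alpha)^2$ for a universal $C_2$. Choose $\varsigma_i$ so that this equals $s_i^2$. Then
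$$c_i\varsigma_i^2=\frac{q_iM_\alpha^2}{C_2\epsilon a_\alpha^2}.\tag{13}$$
If the $l_i$ are equal, the left side of assumption (4) is at most
$$\gamma^2\sum_\alpha\|\nabla H_\alpha\|^2/\delta_\alpha\le C\epsilon\sum_\alpha a_\alpha^2/\delta_\alpha\le Cm\epsilon.$$

*A simulated oracle.* We maintain a set of *disclosed* secrets, initially empty, whose exact values are part of the history. At a query, the simulator proceeds as follows.

1. It replaces the tests of all undisclosed secrets by the zero function. Denote the resulting functions by $\hat Z$ and $\hat\Gamma_\tau$.
2. It discloses each $u_\tau$ for which $\hat\Gamma_\tau>0$ at the query point.
3. If the node is $i\in V_\alpha$, it records $u_{\alpha t}+\xi_t$ for each current $(\alpha,t)$. This adds $\varsigma_i^{-2}\in(0,\infty]$ to the *precision* of that secret. A secret whose precision reaches $1$ is disclosed.
4. It returns the stochastic gradient with the replacements made in step 1.

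A nonnegative smooth function has zero gradient wherever it vanishes. So the answer depends only on disclosed secrets and recorded observations. For the same reason, it equals the true answer unless the query *hits* a previously undisclosed secret, meaning that one of that secret's tests is positive.

Which observations are taken and which secrets are disclosed is determined by the preceding history, including the algorithm's randomness. Given the simulated history, each undisclosed secret is therefore Gaussian with covariance $vI/d$ for some $v\in[1/2,1]$. A hit requires guessing it within distance $0.3$. By Chebyshev's inequality for the squared distance, any guess succeeds with probability $O(1/d)$.

*Cost of disclosure.* By (13), the queries that disclose $u_{\alpha t}$ cost at least $\kappa_\alpha/C$ in total. Each query observes at most three group secrets. If $\mathcal D$ is the set of disclosed pairs $(\alpha,t)$, the cost paid is thus at least
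$$\frac1C\sum_{(\alpha,t)\in\mathcal D}\kappa_\alpha.\tag{14}$$

By the form of $\Gamma_\tau$, chain secrets are disclosed in order. Disclosing $u_\tau$ requires a query with $|y-\tau|<\sqrt2$ and $\hat Z>1/2$. Suppose that $u_T$ has been disclosed. Then
$$\sum_{(\alpha,t)\in\mathcal D}a_\alpha^2>\frac12.\tag{15}$$
Groups with $n_\alpha<1/2$ have $a_\alpha<\delta_\alpha/2$, so together they contribute at most $1/4$ to $\hat Z$. A pair $(\alpha,t)$ from any other group contributes at the disclosure of $u_\tau$ only if $|\tau-tn_\alpha|<n_\alpha+\sqrt2$. This holds for at most $2n_\alpha+4\le10n_\alpha$ values of $\tau$. Summing over $\tau$ gives
$$\frac T4\le10\sum_{(\alpha,t)\in\mathcal D}a_\alpha^2n_\alpha=10L\sum_{(\alpha,t)\in\mathcal D}\frac{a_\alpha^3}{M_\alpha}.\tag{16}$$
By (14)–(16), disclosing $u_T$ costs at least some $X$ of the order claimed in (8). This $X$ does not depend on $d$.

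*Conclusion.* Suppose a correct algorithm has worst-case expected cost at most $X/4$. By Markov's inequality, on each admissible instance it pays less than $X$ and achieves $\|\nabla F(\hat x)\|^2<4\epsilon$ with probability at least $1/2$. By Lemma V.2, its output then hits $u_T$. The random instance is admissible with probability tending to $1$ as $d\to\infty$.

Couple the true run with the simulation, stopped before its cost reaches $X$. The two agree until the first hit on an undisclosed secret, and the stopped simulation never discloses $u_T$. The event just described therefore forces a simulated query or output to hit an undisclosed secret. There are at most $X/\min_ic_i+1$ such points, and the number of secrets does not depend on $d$. The probability of a hit thus tends to $0$, a contradiction. □

*Proof of Theorem III.1.* Theorem IV.3 gives the upper bounds. For the lower bound, first take singleton groups in (8), so that $M_i=L_i$ and $\kappa_i=\max\{c_i,\ c_is_i^2/(\epsilon a_i^2)\}$.

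- With $a_i^2\propto c_i$, the first minimum is at least $\sum_ic_i$.
- With $a_i^2\propto\sqrt{c_i}s_i$, using only nodes with $s_i>0$, the first minimum is at least $(\sum_i\sqrt{c_i}s_i)^2/\epsilon$.
- With $a_i^2\propto(c_iL_i)^{2/3}$, the second minimum is at least $A$.

It remains to obtain the last term of (2) when $B>0$. Take the nonempty groups $V_\alpha:=\{i:2^\alpha\le q_i<2^{\alpha+1}\}$ for $\alpha\in\mathbb Z$. Put $e_\alpha:=2^{\alpha/3}M_\alpha$, with $e_\alpha=0$ for empty groups. Let $W:=\sum_\alpha e_\alpha^{6/5}$ and $a_\alpha^2:=e_\alpha^{6/5}/W$. Then
$$\frac{\kappa_\alpha M_\alpha}{a_\alpha^3}\ge\frac{e_\alpha^3}{\epsilon a_\alpha^5}=\frac{W^{5/2}}\epsilon.$$
For $i\in V_\alpha$ we have $S_i\le\sum_{n\ge0}M_{\alpha+n}$. Subadditivity of $x^{1/5}$ and Hölder's inequality give
$$B^{2/5}\le2^{2/5}\sum_{n\ge0}2^{-n/15}\sum_\alpha e_\alpha e_{\alpha+n}^{1/5}\le CW.$$
So (8) is $\Omega(B\Delta/\epsilon^2)$. The largest of the four lower bounds is $\Omega(\Psi)$. □

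*Proof of Corollary III.2.* Here $L_i=l/m$, $S_i=il/m$ and $q_i=c_i\sigma^2/l^2$, so $B=l\sigma^2c_{\rm eff}>0$. As $\epsilon\to0$, the hypotheses of Theorem III.1 hold, and $B\Delta/\epsilon^2$ dominates every other term. This proves (3).

With unit prices, $c_{\rm eff}=\Theta(1)$. Hence every correct algorithm needs $\Omega(l\Delta\sigma^2/\epsilon^2)$ expected queries in the worst case. If these are spread equally over the nodes, their average price is $\bar c$. □

*Proof of Corollary III.3.* Set $c_i=1$ and $s_i=0$ in (1) and (2). □
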